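# A short proof of the sample complexity of top-down multicast tree construction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The routing tree of a multicast session is hidden from its participants, but it can be inferred from the packets that the receivers lose. Datta showed that a top-down algorithm recovers a tree with $n$ receivers, together with its edge weights, from $O(\epsilon^{-2}\ln(n/\delta))$ probes, and that this number is optimal. Here $\epsilon$ is the sensitivity and $\delta$ is the failure probability. We give a short, self-contained proof of both halves of this result. The lower bound is a single application of the Cauchy–Schwarz inequality. In the upper bound, one estimate of relative error justifies every split and every weight. The argument also shows that $\Omega(\epsilon^{-2}\ln(n/\delta))$ probes are needed for the topology alone, which improves Datta's bound for that problem by a factor of $1/\epsilon$.

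## 1 Introduction

Applications that deliver the same data to many hosts often use multicast, in which each packet travels down a tree and is copied at the branch points. A lost packet is best replaced by a nearby receiver, so it is useful to know the tree. The routers do not normally reveal it. However, receivers that share a path tend to miss the same packets, and the tree can be reconstructed from this correlation.

This paper concerns the *sample complexity* of the reconstruction, that is, the number of probe packets it needs. Our aim is a proof of the optimal bound that can be checked in full in a few minutes.

### 1.1 Previous work

In [7], Ratnasamy and McCanne build the tree bottom-up from estimates of shared loss. In [5], Duffield et al. prove the consistency of such methods and study their asymptotic failure probabilities. Our pairwise estimator comes from this line of work.

In [4], Datta proposes the top-down algorithm TD. Assuming that every receiver gets a constant fraction of the probes, he gives the upper bound $O(\epsilon^{-2}\ln(n/\delta))$ (his Theorem 7) and a matching lower bound (Lemma 5). He also gives a lower bound $\Omega(\epsilon^{-1}\ln(n/\delta))$ for the topology alone (Lemma 4). These three statements form the result that we reprove. His analysis rests on nine auxiliary statements, which include two-sided binomial tail estimates derived from Stirling's formula and an inversion of $te^t$.

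In [6], Ni and Tatikonda take logarithms to obtain an additive metric and analyze rooted neighbor-joining. This is the simplest earlier reconstruction argument that we know, and our cutoff at half the shortest edge length is theirs. Their algorithm merges nodes and averages their distances, so its analysis must show that the correctness condition survives each update. Binary and general trees are treated separately.

In [2], Bhamidi et al. apply phylogenetic methods to delay inference. They also report an unpublished $O(\epsilon^{-2}\log n)$ bound of Liang et al. for loss-based topology inference, whose proof we have not seen. In phylogenetics, the inverse-square cost of resolving a short edge was shown by Steel and Székely [8].

Our tools are standard. Recursive splitting of a leaf set goes back at least to [1], and Lemma 3 is a form of Chernoff's bound [3]. Comparing many hypotheses with a single one through the second moment of the likelihood ratio is a textbook method [9, Chapter 2]. The idea of comparing two trees with equal root-to-leaf weights is from [4]. No cited result is used in our proofs.

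### 1.2 Our contributions

**One lower bound for both problems:** We compare a star with the trees obtained from it by giving two receivers a common edge. The factors $\epsilon^{-2}$, $\ln n$ and $\ln(1/\delta)$ all come from one inequality. We need no lower estimate of a binomial tail, no optimal classifier and no product of independent subproblems. The resulting Theorem 2 implies both lower bounds of [4].

**An upper bound without error propagation:** Every number that the algorithm tests or outputs is a quotient of two entries of a fixed table, or an entry itself. The table is never updated. A bound on the relative error of its entries therefore handles the topology and the weights together, for all node degrees (Theorem 4).

**Explicit dependence on the reception probability:** The bounds of [4] hide the least probability $q$ of reaching a receiver. Ours show that the sample complexity is $\Theta(q^{-2}\epsilon^{-2}\ln(n/\delta))$ whenever $\epsilon,\delta\le 1/4$ and $\epsilon\le q\le 1/2$.

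## 2 Model and problem description

**The network model** A logical multicast tree is rooted at the source $s$, and its leaves are the $n\ge2$ labelled receivers. Every internal node other than $s$ has at least two children. We write $R(v)$ for the set of receivers at or below $v$. The lowest common ancestor of $x$ and $y$ is $x\wedge y$, with $x\wedge x=x$.

**The packet loss model** A probe that reaches $u$ crosses the edge $(u,v)$ with probability $p(u,v)$, the *weight* of the edge. These trials are independent over edges and probes. Thus a probe reaches $v$ with probability $A(v)$, the product of the weights on the path from $s$ to $v$. In particular $A(s)=1$.

### 2.1 The two estimation problems

Fix $0<\epsilon\le1/2$ and $0<q<1$. We call a tree *admissible* if all its weights lie in $[\epsilon,1-\epsilon]$ and $A(x)\ge q$ for every receiver $x$. With $q$ constant, these are the assumptions of [4, Sections 2.2 and 5.4].

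An algorithm is given $\epsilon$ and the *transcript* of each receiver, which records which of the $m$ probes arrived there. In *tree estimation* it must output the topology. In *edge weight estimation* it must also output every weight to within $\epsilon/2$.

### 2.2 Reliability

Let $0<\delta<1$. An algorithm, possibly randomized, has *failure probability at most* $\delta$ if on every admissible tree it solves its problem with probability at least $1-\delta$.

## 3 Top-down inference of multicast trees

Let $P_{xy}$ be the probability that a probe reaches both of the receivers $x$ and $y$, where $x=y$ is allowed. Put $\alpha(x,y)=A(x\wedge y)$. Multiplying the weights on the union of the two paths gives

$$P_{xy}=\frac{A(x)A(y)}{A(x\wedge y)}\ge q^2,\qquad\text{and hence}\qquad \alpha(x,y)=\frac{P_{xx}P_{yy}}{P_{xy}}.\tag{1}$$

Let $S_{xy}$ be the fraction of probes that reach both $x$ and $y$. We estimate $\alpha$ by the table

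$$\hat\alpha(x,y)=\frac{S_{xx}S_{yy}}{S_{xy}}.\tag{2}$$

### 3.1 The centralized algorithm

Algorithm TD calls $\mathrm{Split}(s,R(s),1)$. The procedure $\mathrm{Split}(u,U,a)$ has three steps.

1. For $x,y\in U$, write $x\sim y$ if $\hat\alpha(x,y)/a<e^{-\epsilon/2}$. Partition $U$ into the classes of $\sim$.
2. For each class $W$, let $b=\max_{x,y\in W}\hat\alpha(x,y)$. Create a child $v$ of $u$ and give the edge $(u,v)$ the weight $b/a$.
3. If $W$ is a single receiver, identify $v$ with it. Otherwise call $\mathrm{Split}(v,W,b)$.

The algorithm reports failure if some $S_{xy}$ is zero or if $\sim$ is not an equivalence relation.

This is the recursion of [4, Section 3.1], where the details of error control are omitted. We have made three adjustments. First, all children of a node are created at once, so no edges have to be collapsed later. Second, the tolerance is relative, because the absolute gap $A(u)-A(v)$ can be as small as $\epsilon A(u)$. Third, the weight is the child's value divided by the parent's; the quotient printed in [4] is inverted.

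### 3.2 Distributed implementation

A class can be found without collecting the transcripts at one node. Some receiver $x\in U$ that is not yet assigned to a class multicasts its transcript. Each $y\in U$, including $x$, computes $\hat\alpha(x,y)$ and reports this number if $x\sim y$. The receivers that report form $W$, and $b$ is taken to be the largest number reported. The proof of Theorem 4 covers this version too.

## 4 Analytical results

### 4.1 Lower bound for a single pair of receivers

Suppose that $\epsilon\le q\le(1-\epsilon)^2$. Let $G_0$ be the star in which every receiver is joined to $s$ by an edge of weight $q$. For distinct receivers $x,y$, form $G_{xy}$ by moving $x$ and $y$ under a new child $t$ of $s$, with

$$p(s,t)=1-\epsilon,\qquad p(t,x)=p(t,y)=\frac{q}{1-\epsilon}.$$

All these trees are admissible, and their topologies are distinct. We write $\Pr_0$ and $\Pr_{xy}$ for probabilities under $G_0$ and $G_{xy}$.

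**Lemma 1** *Let $\rho=\frac{q\epsilon}{(1-q)(1-\epsilon)}$. Every event $E$ determined by the transcripts of $m$ probes and by an algorithm's random choices satisfies*

$$\Pr\nolimits_{xy}(E)^2\le e^{m\rho^2}\Pr\nolimits_0(E).$$

**Proof:** Consider one probe. In both trees each receiver gets it with probability $q$, and the receivers other than $x,y$ are independent of each other and of this pair. The probability that $x$ and $y$ both get it is $q^2$ in $G_0$ and $q^2+c$ in $G_{xy}$, where $c=q^2\epsilon/(1-\epsilon)$. Since the marginals agree, the probability of each of the four outcomes at $(x,y)$ changes by $\pm c$. The likelihood ratio $\ell$ of $G_{xy}$ to $G_0$ therefore satisfies

$$\mathbb E_0\,\ell^2=1+\mathbb E_0(\ell-1)^2=1+c^2\left(\frac1{q^2}+\frac2{q(1-q)}+\frac1{(1-q)^2}\right)=1+\rho^2.$$

The algorithm's random choices have the same law under both trees. So the likelihood ratio $L$ of the whole experiment is a product of $m$ independent copies of $\ell$. By the Cauchy–Schwarz inequality,

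$$\Pr\nolimits_{xy}(E)^2=\big(\mathbb E_0[L\mathbf 1_E]\big)^2\le(1+\rho^2)^m\Pr\nolimits_0(E)\le e^{m\rho^2}\Pr\nolimits_0(E).\qquad\blacksquare$$

### 4.2 Lower bound for general trees

**Theorem 2** *Let $\epsilon\le q\le(1-\epsilon)^2$ and $\delta\le1/4$. Any algorithm for tree estimation, and hence any algorithm for edge weight estimation, with failure probability at most $\delta$ requires*

$$m\ \ge\ \frac{(1-q)^2}{12\,q^2\epsilon^2}\,\ln\frac n\delta .$$

**Proof:** Let $E_{xy}$ be the event that the algorithm outputs the topology of $G_{xy}$. These $\binom n2\ge n/2$ events are disjoint, and under $G_0$ each of them is a failure. So $\Pr_0(E_{xy})\le2\delta/n$ for some pair. On the other hand, $\Pr_{xy}(E_{xy})^2\ge(1-\delta)^2\ge1/2$. Lemma 1 and $n/\delta\ge8$ now give

$$e^{m\rho^2}\ \ge\ \frac{n}{4\delta}\ \ge\ \Big(\frac n\delta\Big)^{1/3}.$$

Take logarithms and use $\rho\le 2q\epsilon/(1-q)$. ■

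NOTE: For $\epsilon\le1/4$, the choice $q=1/2$ gives $m\ge\frac1{12}\epsilon^{-2}\ln(n/\delta)$. For $1/4<\epsilon\le1/2$, use the same topologies with all weights equal to $1/2$, which are admissible for $q=1/4$. Then $\ell\le4$, so $\mathbb E_0\ell^2\le4\,\mathbb E_0\ell=4$, and the same proof gives $4^m\ge(n/\delta)^{1/3}$. Thus Lemmas 4 and 5 of [4] follow for every $\epsilon$, with the assumption $\delta<0.07\epsilon$ made there relaxed to $\delta\le1/4$.

### 4.3 Upper bound for a single pair of receivers

**Lemma 3** *Let $0<\eta\le1/3$. For any receivers $x,y$, possibly equal, the inequalities $e^{-\eta}<S_{xy}/P_{xy}<e^{\eta}$ hold with probability at least $1-2e^{-mq^2\eta^2/3}$.*

**Proof:** The count $N=mS_{xy}$ is binomial, and its mean $\mu=mP_{xy}$ is at least $mq^2$ by (1). For real $\lambda$,

$$\mathbb E\,e^{\lambda N}=\big(1+P_{xy}(e^\lambda-1)\big)^m\le e^{\mu(e^\lambda-1)}.$$

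The two ways in which the inequalities can fail are the events $\lambda N\ge\lambda\mu e^\lambda$ for $\lambda=\pm\eta$. By Markov's inequality, each has probability at most

$$\exp\big(\mu(e^\lambda-1-\lambda e^\lambda)\big)=\exp\Big(-\mu\int_0^\lambda te^t\,dt\Big)\le e^{-\mu\eta^2/3}.$$

The last step holds because $e^t\ge2/3$ for $|t|\le1/3$. ■

### 4.4 Upper bound for algorithm TD

**Theorem 4** *Suppose that*

$$m\ \ge\ \frac{432}{q^2\epsilon^2}\,\ln\frac{n(n+1)}{\delta}.$$

*Then on every admissible tree, with probability at least $1-\delta$, algorithm TD outputs the correct topology and all weights to within $\epsilon/2$.*

**Proof:** Apply Lemma 3 with $\eta=\epsilon/12$ to the $n(n+1)/2$ fractions $S_{xy}$. By the union bound, (1) and (2), with probability at least $1-\delta$ all of these fractions are positive and

$$|\ln\hat\alpha(x,y)-\ln\alpha(x,y)|<\epsilon/4\qquad\text{for all }x,y.\tag{3}$$

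Assume this from now on. Say that a call $\mathrm{Split}(u,U,a)$ is *good* if $u$ corresponds to an internal node of the true tree, $U=R(u)$ and $|\ln a-\ln A(u)|<\epsilon/4$. The first call is good. It suffices to show that a good call creates the correct children, makes only good calls and assigns accurate weights.

*Children.* For $x,y\in U$, the number $\ln(\alpha(x,y)/A(u))$ is $0$ if $x$ and $y$ lie under different children of $u$. It is at most $\ln(1-\epsilon)\le-\epsilon$ if they lie under the same child. By (3), the estimate $\ln(\hat\alpha(x,y)/a)$ has error less than $\epsilon/2$. So the cutoff $-\epsilon/2$ separates the two cases, and the classes are exactly the sets $R(v)$ for the children $v$ of $u$.

*Calls.* Let $v$ be such a child. For any $x\in R(v)$ we have $\max_{y\in R(v)}\alpha(x,y)=A(v)$. Indeed, $x\wedge y$ lies at or below $v$, and it equals $v$ for some $y$ because $v$ is a leaf or has at least two children. Taking maxima preserves the bound (3). Hence $|\ln b-\ln A(v)|<\epsilon/4$, and the call at $v$, if there is one, is good.

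*Weights.* Since $p(u,v)=A(v)/A(u)$, we obtain $|\ln(b/a)-\ln p(u,v)|<\epsilon/2$. Both logarithms are negative, the first by the test in step 1. The exponential function is 1-Lipschitz on $(-\infty,0]$, so $|b/a-p(u,v)|<\epsilon/2$. ■

NOTE: Theorem 7 of [4] is stated with success probability $1-\delta/(2n)$ for each weight. Replacing $\delta$ by $\delta/(2n)$ above gives this probability for all weights simultaneously. For constant $q$ the number of probes is still $O(\epsilon^{-2}\ln(n/\delta))$.

### 4.5 Running time of TD

Computing the table (2) takes $O(n^2m)$ operations. The calls at any one depth act on disjoint sets and together take $O(n^2)$ operations. In a successful run the depth $d$ satisfies $(1-\epsilon)^d\ge q$, so $d\le\epsilon^{-1}\ln(1/q)\le m$ for $m$ as in Theorem 4. The total is $O(n^2m)$, as for the direct implementation in [4].

## 5 Discussion

Theorems 2 and 4 show that, for each fixed $q\in(0,1)$, all small $\epsilon$ and all $\delta\le1/4$, both estimation problems have sample complexity $\Theta(\epsilon^{-2}\ln(n/\delta))$, and that TD attains it.

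In [4], the difference between the two lower bounds is taken as evidence that the topology is cheaper to estimate than the weights. For fixed $q$ this is not so in the worst case. An edge with loss probability $\epsilon$ could be detected with about $1/\epsilon$ probes if it were observed directly, but the losses on the edges below it mask its effect. A gap between the two problems remains possible when $q$ tends to $1$ as $\epsilon$ tends to $0$, where our two bounds no longer match.
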